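# Kinks and Quintics: Limits of Hybrid Recurrent Neural Networks when Jumps Are Unbounded in Number and Unknown in Advance

Claude

*Autonomous unpublished manuscript*

## Abstract

For a class of scalar hybrid systems with overlapping flow and jump sets, we prove lower bounds on the error of hybrid recurrent neural networks (HyRNNs) when the number of jumps is not bounded. The network jumps together with the system. Its initial state may depend on the initial condition $\xi\in(0,1]$, but not on future jump times. Its size, weights, and output map are unrestricted. For $\dot x=-1$, $x^+=e|x|$ with $e>1$, every network with $C^1$ activation functions has worst-case error at least $e/2$. A two-unit timer attains this error, whereas four ReLU units are exact. The bound follows from an inverse theorem that transfers the smoothness of the network to the jump map. We then take the jump map defined by $(x^+)^5+x^+=34x$ and show that a timer is optimal among networks of any depth whose activation functions are locally Lipschitz and piecewise expressible by quadratures. These include sigmoid, tanh, arctan, softplus, GELU, and ReLU. Both bounds hold on every ordinary time interval $[0,T]$ with $T>\xi$.

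## 1 Introduction

Recurrent neural networks approximate solutions to differential equations over bounded time intervals (Funahashi and Nakamura 1993). Guarantees over unbounded intervals are available for systems with suitable stability properties (Hanson and Raginsky 2020; Bishop 2022) and for filters with fading memory (Álvarez-López, Ortega, and Rossmannek 2026). They also hold for Morse–Smale systems, outside a small set of initial conditions (Ságodi and Park 2026).

Less is known in the negative direction. Metric entropy arguments bound the error in terms of the size and weights of the network (Abadie, Hutter, and Bölcskei 2026). The inverse theorem in (Wang, Li, and Li 2024) shows that a target with decaying memory must forget exponentially fast, provided it is approximated with bounded weights and stably under their perturbation. Realization theory gives obstructions that apply in every dimension, through rank conditions (Jakubczyk 1980), field extensions (Němcová and van Schuppen 2009), or Lie algebras (Hazewinkel, Marcus, and Sussmann 1983). These concern exact models, however, rather than approximate ones.

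This paper is motivated by the hybrid dynamic recurrent neural network (HyRNN) of (Sanfelice 2026). Given a hybrid system

$$\mathcal H:\begin{cases}\dot x=f(x)&x\in C\\ x^+=g(x)&x\in D\end{cases}\tag{1}$$

a HyRNN flows when $\mathcal H$ flows and jumps when $\mathcal H$ jumps. Theorem 3.4 of that paper gives approximation over horizons $[0,T]\times\{0,\dots,J\}$. Its statement chooses the network before the horizon, but lets the initial state of the network depend on the entire solution to $\mathcal H$. Its proof sketch fixes the horizon first, and follows a construction in which $x(0,0)$ determines that initial state. For simulation one wants both features: a single network for every $J$, initialized without knowledge of future jumps. In particular, following a Zeno solution up to its accumulation time requires the horizon $[0,T]\times\mathbb N$.

We show that the two features cannot be combined in general. Our examples are scalar, have compact flow and jump sets, and have globally Lipschitz maps. Their flow and jump sets overlap, so the initial condition does not determine the jump times. There are two obstructions.

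- **Smoothness.** For the systems in Assumption 2.4 and a long enough horizon, a $C^k$ network can outperform a timer only if $g$ is $C^k$ at the interior points of $D$ below the initial condition (Theorem 3.3). A kink at a repelling fixed point defeats all $C^1$ networks in bounded ordinary time.
- **Solvability.** When $g$ is the real root of a certain quintic, no network written in closed form, in the sense of Definition 2.3, outperforms a timer (Theorem 3.6). This covers every activation function named in (Sanfelice 2026), as well as deep and gated networks built from them.

Neither result assumes stability, bounded weights, or any regularity of the output map. Neither applies to an initial state that depends on future jump times.

The link between approximation and realization theory is Proposition 3.2: any error below that of a timer forces an exact relation between the network and the system. It adapts the idea of expansiveness (Utz 1950). The rank arguments are in the spirit of (Jakubczyk 1980). The quintic example builds on the classical fact that quadratures cannot solve an algebraic equation that radicals cannot solve; see (Khovanskii 2014). Section 2 introduces the models, and Section 3 contains the results and their proofs.

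**Notation:** $C^\omega$ means real analytic, and $k-1:=k$ for $k\in\{\infty,\omega\}$. For a map $P$, its $l$-th iterate is $P^l$. We write $\partial_j$ for $\partial/\partial s_j$. Empty products equal one. The field of germs at $z=0$ of complex meromorphic functions is $\mathcal M$, and a subfield is *differential* if it is closed under $d/dz$. Hybrid time domains and solutions are as in (Goebel, Sanfelice, and Teel 2012).

## 2 Preliminaries

### Synchronized Approximators

An *approximator* of dimension $N$ is a system

$$\mathcal H_a:\begin{cases}\dot\eta=F(\eta)&\text{when }\mathcal H\text{ flows}\\ \eta^+=G(\eta)&\text{when }\mathcal H\text{ jumps}\\ \zeta=\varrho(\eta)\end{cases}\tag{2}$$

together with an initial state $\eta_\circ\in\mathbb R^N$. The map $F$ is locally Lipschitz, with flow $\Phi_t$, and $G$ is continuous. The output map $\varrho$ is an arbitrary function. A HyRNN with $N$ units is the case

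$$F(\eta)=-T_f\eta+W_f\sigma_f(\eta),\qquad G(\eta)=-T_g\eta+W_g\sigma_g(\eta),$$

where $T_f,T_g$ are diagonal and the scalar activation functions $\sigma_f,\sigma_g$ act componentwise.

**Definition 2.1 (worst-case error)** *Fix an initial condition $\xi$ and an approximator. The error $E_{T,J}$ is the supremum of $|x(t,j)-\zeta(t,j)|$ over all solutions $x$ to $\mathcal H$ from $\xi$ and all $(t,j)\in\operatorname{dom}x$ with $t\le T$ and $j\le J$, where $\eta(0,0)=\eta_\circ$. It is infinite if $\eta$ fails to exist up to some such $(t,j)$. We set $E_T:=\sup_J E_{T,J}$ and allow $T=\infty$.*

All the data of $\mathcal H_a$, including $\eta_\circ$, may depend on $\mathcal H$, $\xi$, and $T$.

### Closed-Form Networks

**Definition 2.2 (quadratures)** *A quadrature extension of a differential field $K$, with $\mathbb C(z)\subset K\subset\mathcal M$, is obtained by successively adjoining finitely many elements $u\in\mathcal M$, each having $u'$ or $u'/u$ in the field built so far. A real analytic germ $\varphi$ at $c\in\mathbb R$ is expressible by quadratures if $\varphi(c+z)$ lies in a quadrature extension of $\mathbb C(z)$.*

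**Definition 2.3 (closed form)** *An activation function is of closed form if it is locally Lipschitz and, on each side of each $c\in\mathbb R$, agrees near $c$ with an analytic germ at $c$ that is expressible by quadratures. A map on $\mathbb R^N$ is of closed form if its components are built from the coordinates and real constants by finitely many sums, products, and applications of such activation functions.*

Sigmoid, tanh, and SiLU are rational in $z$ and $\exp z$. Arctan and softplus are integrals of a rational function and of the sigmoid, respectively, and GELU uses the integral of a Gaussian. These are all of closed form, as are ELU, ReLU, and leaky ReLU.

We use two consequences of the definitions.

*Branches.* Let $F$ be of closed form and let $p\in\mathbb R^N$. Replace each occurrence of an activation function by its left or right germ at the value that its argument takes at $p$. This gives finitely many analytic germs, the *branches* of $F$ at $p$. At every point near $p$, the value of $F$ equals that of some branch.

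*Substitution.* Let $\varphi$ be expressible by quadratures at $c$, using the elements $u_1,\dots,u_n$. Let $w\in K$ be analytic and nonconstant with $w(0)=c$. By the chain rule, adjoining $u_1\circ(w-c),\dots,u_n\circ(w-c)$ gives a quadrature extension of $K$. It contains $\varphi^{(q)}\circ w$ for all $q\ge0$. If $w$ is constant, nothing needs to be adjoined.

### A Class of Scalar Hybrid Systems

Given $a\le0<b$ and a Lipschitz map $g:[a,1]\to[0,b]$, consider

$$\mathcal H_g:\begin{cases}\dot x=-1&x\in C:=[a,\max\{1,b\}]\\ x^+=g(x)&x\in D:=[a,1]\end{cases}\tag{3}$$

with a fixed initial condition $\xi\in(0,1]$. Our lower bounds use the following condition.

**Assumption 2.4** *The map $g$ satisfies $g(0)=0$, $g(1)=b$, $g(x)>\max\{x,0\}$ for $x\ne0$, and $g'\neq0$ almost everywhere.*

The *kinked system* has $a=-1$, $b=e>0$, and

$$g(x)=e|x|.\tag{4}$$

For $x\le0$, this is the impact law for the velocity of a bouncing ball with restitution coefficient $e$. Here the height is omitted, and an impact may occur whenever $|x|\le1$. Assumption 2.4 holds exactly when $e>1$.

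The *quintic system* has $a=0$, $b=2$, and

$$g=P^{-1},\qquad P(y):=\frac{y+y^5}{34}.\tag{5}$$

Since $P'\ge1/34$, the map $g$ is analytic and Lipschitz on $\mathbb R$. Assumption 2.4 holds because $P(0)=0$, $P(2)=1$, and $P(x)<x$ on $(0,1]$.

## 3 Limits of HyRNNs over Unboundedly Many Jumps

### Basic Properties

We first record what HyRNNs can do. The construction follows (Funahashi and Nakamura 1993), and item 3 is the usual error propagation argument; cf. (Sanfelice 2026, Proposition 3.3).

**Proposition 3.1** *(upper bounds) Let $\sigma_f,\sigma_g$ be locally Lipschitz and nonzero at $1$.*

1. *For $\hat g(y)=c_0+\sum_{i=1}^Mc_i\sigma_g(w_iy+\theta_i)$, there is a HyRNN with $M+2$ units whose output satisfies $\dot\zeta=-1$, $\zeta^+=\hat g(\zeta)$, and $\zeta(0,0)=\xi$.*
2. *For $\mathcal H_g$, some HyRNN with two units has $E_\infty\le b/2$.*
3. *Suppose $\sigma_g$ is nonpolynomial and let $\varepsilon>0$. For each $J$, some HyRNN has $E_{\infty,J}\le\varepsilon$. If $g$ has Lipschitz constant $L<1$, some HyRNN has $E_\infty\le\varepsilon$.*

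**Proof:** Take $T_f=T_g=0$ and $\eta=(1,\zeta,w_1\zeta+\theta_1,\dots,w_M\zeta+\theta_M)$. The required value of $\dot\eta$ is constant, so it is produced by the first column of $W_f$. The required value of $\eta^+$ is affine in $\hat g(\zeta)$, hence linear in $\sigma_g(\eta)$. This proves item 1.

For these networks, $x-\zeta$ starts at zero and is constant during flows. Item 2 follows by taking $\hat g\equiv b/2$.

For item 3, extend $g$ to $\mathbb R$ with the same Lipschitz constant $L$. For continuous nonpolynomial $\sigma_g$, the functions $\hat g$ are dense in the continuous functions on any compact interval (Pinkus 1999). Choose $|\hat g-g|\le\delta$ on $[a-\varepsilon,1+\varepsilon]$. As long as the earlier errors are at most $\varepsilon$, the error after $j$ jumps is at most $\delta(1+L+\dots+L^{j-1})$. Take $\delta$ small. ■

We call the network in item 2 the *timer*. After each jump it discards the past and guesses the midpoint of the range of $g$.

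A *schedule* $s=(s_0,\dots,s_m)$ lists the nonnegative lengths of $m+1$ flow intervals separated by $m$ jumps. At the ends of these intervals, the states of the system and the approximator are

$$\begin{aligned}x_0&=\xi-s_0,&\qquad x_j&=g(x_{j-1})-s_j,\\ \eta_0&=\Phi_{s_0}(\eta_\circ),&\eta_j&=\Phi_{s_j}(G(\eta_{j-1})).\end{aligned}$$

The schedule is *admissible* if $x_0,\dots,x_{m-1}\in D$, $x_m\ge0$, and

$$\sum_{j=0}^m s_j+x_m=\xi+\sum_{j=0}^{m-1}\big(g(x_j)-x_j\big)\le T.\tag{6}$$

The equality in (6) always holds. An admissible schedule describes a solution to $\mathcal H_g$ that can still flow to zero by time $T$. If $g$ is differentiable at $x_i,\dots,x_{m-1}$, then $x_m$ is differentiable in $(s_i,\dots,s_m)$, with

$$\partial_jx_m=-\prod_{l=j}^{m-1}g'(x_l)\qquad(i\le j\le m).\tag{7}$$

**Proposition 3.2** *(outperforming the timer forces exactness) Suppose Assumption 2.4 holds and $E_T<b/2$.*

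1. *If $\eta_m$ is constant along a continuous path of admissible schedules, then so is $x_m$.*
2. *Let some entries of $s$ range over an open set, with the others fixed, so that all resulting schedules are admissible. Suppose $\eta_m$ is $C^1$ and of constant rank in these entries. Wherever $x_m$ is differentiable in them,*
$$\sum_jX_j\,\partial_j\eta_m=0\quad\Longrightarrow\quad\sum_jX_j\,\partial_jx_m=0.$$

**Proof:** Set $d_0=1$. Since $g(0)=0<d_q<g(d_q)$, we can choose $d_{q+1}\in(0,d_q)$ with $g(d_{q+1})=d_q$. The limit of $d_q$ is a fixed point of $g$, so it is zero.

Suppose $x_m$ is not constant along the path. Its range is then a nondegenerate interval. Hence there are schedules $s,\tilde s$ on the path and an index $q$ with $x_m(\tilde s)-x_m(s)=d_q$.

Prolong the last flow of both solutions by the time $x_m(s)$. Their states become $0$ and $d_q$, and by (6) neither has used more than $T$ units of ordinary time. Now let both jump $q+1$ times. Their states become $0$ and $b$. The approximator has undergone the same flow and jumps from the same state, so its two outputs are equal. Thus $2E_T\ge b$, a contradiction.

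For item 2, the constant rank theorem gives a $C^1$ curve with tangent $X$ along which $\eta_m$ is constant. Apply item 1 and differentiate. ■

### Approximation by Smooth Networks

The next result derives regularity of the jump map from the existence of a single approximator of modest precision.

**Theorem 3.3** *(inverse approximation theorem) Suppose Assumption 2.4 holds. Let $k\in\{1,2,\dots,\infty,\omega\}$, and let $\mathcal H_a$ have dimension $N$ with $F,G\in C^k$. Let $x^*\in(a,\xi)$ and*

$$T>\xi+2(N+1)\big(g(x^*)-x^*\big).\tag{8}$$

*If $E_T<b/2$, then $g$ is $C^k$ near $x^*$.*

For $x^*=0$, condition (8) reads $T>\xi$ and does not involve $N$.

**Proof:** We let the system visit $x^*$ more often than the rank of the approximator can increase.

*Step 1: a family of schedules.* Let $m=2N+2$. We describe schedules by their states $(x_0,\dots,x_m)$, through the homeomorphism

$$s_0=\xi-x_0,\qquad s_j=g(x_{j-1})-x_j.$$

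For $j<m$, set $x_j^*=x^*$ if $j$ is even and $x_j^*=x^*-\delta$ if $j$ is odd. Set $x_m^*=g(x^*-\delta)/2$.

For small $\delta>0$, we have $x^*-\delta<g(x^*)$ and $x^*<g(x^*-\delta)$. The second inequality follows from $g(-\delta)>0$ when $x^*=0$, and from continuity otherwise. Also $x_m^*>0$. So the corresponding schedule $s^*$ has positive entries, and all its jumps occur in the interior of $D$. By (8), it satisfies (6) strictly when $\delta$ is small. Therefore $s^*$ has an open neighborhood $S$ of admissible schedules. The map $\eta_m$ is $C^k$ on $S$.

*Step 2: a redundant flow time.* Define

$$S_i:=\{s\in S:\ s_j=s_j^*\text{ for }j<i\},\qquad r_i:=\max_{S_i}\ \operatorname{rank}\,[\partial_i\eta_m\ \cdots\ \partial_m\eta_m].$$

Then $N\ge r_0\ge r_1\ge\dots\ge r_m\ge0$. Among the $N+1$ even indices $i\le2N$, at least one must satisfy $r_i=r_{i+1}=:r$.

Choose $\bar s\in S_{i+1}$ attaining $r_{i+1}$, and note that $x_i(\bar s)=x^*$. Some $r$ of the columns $\partial_{i+1}\eta_m,\dots,\partial_m\eta_m$ are independent at $\bar s$. They remain independent on a neighborhood $V$ of $\bar s$ in $S_i$. Since $r_i=r$, the map $\eta_m$ has constant rank $r$ on $V$ in the variables $s_i,\dots,s_m$. After shrinking $V$, Cramer's rule gives $C^{k-1}$ functions $X_j$ on $V$ such that

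$$\partial_i\eta_m+\sum_{j>i}X_j\,\partial_j\eta_m=0.$$

*Step 3: a differential equation for $g$.* Fix $x_{i+1},\dots,x_m$ close to their values at $\bar s$, in such a way that $g'(x_l)$ exists and is nonzero for $i<l<m$. Let $x_i=y$ vary near $x^*$. Whenever $g'(y)$ exists, Proposition 3.2 and (7) give

$$g'(y)=-\sum_{j>i}X_j(s)\prod_{l=i+1}^{j-1}\frac1{g'(x_l)}.$$

Only two entries of $s$ vary with $y$: the entry $s_i$ is a constant minus $y$, and $s_{i+1}=g(y)-x_{i+1}$. Hence

$$g'(y)=h(y,g(y))$$

for almost every $y$ near $x^*$, where $h$ is $C^{k-1}$ near $(x^*,g(x^*))$. As $g$ is absolutely continuous, it is a classical solution to this equation. It is therefore $C^k$. ■

With $\xi=1$ and $T=\infty$, the theorem shows that $g$ must be $C^k$ throughout the interior of $D$. Conversely, if $g$ has a $C^k$ extension to $\mathbb R$, then $F\equiv-1$ and $G=g$ define an exact $C^k$ approximator. So no higher regularity can be concluded.

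### Approximation by Closed-Form Networks

Theorem 3.3 says nothing about ReLU networks, and it presents no obstacle when $g$ is analytic. The quintic system addresses both cases. The unsolvability of one quintic is not enough for this purpose, because a differential equation can follow the root of a polynomial exactly. We show that one flow interval can prepare only finitely many of the nested roots that later jumps require.

The first lemma handles the corners of the activation functions.

**Lemma 3.4** *(solutions follow one branch) Let $F$ be locally Lipschitz on an open set $U$, and let $F_1,\dots,F_M$ be analytic on $U$ with $F(\eta)\in\{F_1(\eta),\dots,F_M(\eta)\}$ for all $\eta\in U$. Let $w$ and $w_\beta$ be the solutions for $F$ and $F_\beta$ from the same point of $U$. Then, for some $\beta$, we have $w(t)=w_\beta(t)$ for all small $t\ge0$.*

**Proof:** Fix $\beta$. On a small interval $(0,\delta)$, any two of the analytic functions $F_\gamma(w_\beta(t))$ are either identical or nowhere equal. By continuity and connectedness, there is $\gamma=\gamma(\beta)$ such that $F(w_\beta(t))=F_\gamma(w_\beta(t))$ on that interval.

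Suppose $w-w_\beta=O(t^q)$, which is true for $q=0$. Lipschitz continuity gives $F(w)-F_\gamma(w)=O(t^q)$, and Grönwall's inequality gives $w-w_\gamma=O(t^{q+1})$. There are finitely many indices, so one $\beta$ satisfies $w-w_\beta=O(t^q)$ for every $q$. For this $\beta$ and $\gamma=\gamma(\beta)$,

$$\int_0^t\big(F_\gamma(w_\beta)-F_\beta(w_\beta)\big)=\int_0^t\big(F(w_\beta)-F(w)\big)+w(t)-w_\beta(t).$$

The left side is analytic and the right side is $O(t^q)$ for every $q$, so both vanish. Thus $w_\beta$ solves $\dot\eta=F(\eta)$ for small $t\geq0$, and uniqueness gives $w=w_\beta$. ■

For $g$ as in (5), let $z_l:=g^l(z)\in\mathcal M$, so that $P(z_{l+1})=z_l$. The next proof uses standard facts on linear disjointness (Lang 2002) and ramification (Stichtenoth 2009).

**Lemma 3.5** *(nested quintics) Let $K_0$, with $\mathbb C(z)\subset K_0\subset\mathcal M$, be a differential field that is finitely generated as a field over $\mathbb C$. There is $l_0$ such that every quadrature extension $K$ of $K_0$ satisfies*

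$$[K(z_m):K]\ge5^{\,m-l_0}\qquad\forall m\ge l_0.$$

**Proof:** Let $Q_l(Y):=P(Y)-z_l$, which has the root $z_{l+1}$. It suffices to find $l_0$, independent of $K$, such that $Q_l$ is irreducible over $K(z_l)$ for all $l\ge l_0$. We follow its Galois group through three fields, working in an algebraic closure of $\mathcal M$.

*Over $\mathbb C(z_l)$.* The critical points of $P$ are the four simple roots $y$ of $5y^4=-1$, and the critical values $2y/85$ are distinct. Fix one critical value $v$. The inertia group above $z_l=v$ is then generated by a transposition. The polynomial $Q_l$ is irreducible, being linear in $z_l$. A transitive subgroup of $S_5$ containing a transposition is $S_5$, so the Galois group is $S_5$.

*Over $K_0(z_l)$.* Let $L$ be the field of elements of $K_0$ that are algebraic over $\mathbb C(z)$. Since $K_0$ is finitely generated, $L/\mathbb C(z)$ is finite. Its normal closure $\tilde L$ is ramified above only finitely many points of the $z$-line.

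We have $0<|v|<1$, and $0<|P(y)|<|y|$ for all complex $y$ with $0<|y|<1$. The points $P^l(v)$ are therefore distinct. Choose $l_0$ so that $\tilde L$ is unramified above $P^l(v)$ for all $l\ge l_0$.

The place $z_l=v$ lies above $z=P^l(v)$. So, for $l\ge l_0$, the Galois extension $\tilde L(z_l)/\mathbb C(z_l)$ is unramified at $z_l=v$. The group of $Q_l$ over $\tilde L(z_l)$ is then a normal subgroup of $S_5$ that contains the inertia transposition, so it is $S_5$. The same follows over the smaller field $L(z_l)$.

Since $L$ is algebraically closed in $K_0$ and the characteristic is zero, $K_0$ is linearly disjoint over $L$ from the algebraic closure of $L$. Hence the group over $K_0(z_l)$ is also $S_5$.

*Over $K(z_l)$.* The field $K_0(z_l)$ is differential, and $K(z_l)$ is a quadrature extension of it. Consider one step $E(u)/E$ of this extension. If $u$ is transcendental, the Galois group is unchanged. Suppose $u$ is algebraic of degree $n$.

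- If $u'\in E$, then $nu-\operatorname{Tr}u$ is constant, so $u\in E$.
- If $u'/u\in E$, then $u^n/\operatorname{Norm}u$ is constant, so $u^n\in E$ and $E(u)/E$ is cyclic.

In every case, the group is replaced by a normal subgroup with cyclic quotient. The group $A_5$ is its own commutator subgroup, so it survives each step. As $A_5$ is transitive, $Q_l$ is irreducible over $K(z_l)$. ■

We can now prove the second main result.

**Theorem 3.6** *(no closed-form network outperforms the timer) Consider the quintic system (5) with $\xi\in(0,1]$ and $T>\xi$. Every approximator whose maps $F$ and $G$ are of closed form has $E_T\ge1$, whatever its dimension, initial state, and output map.*

**Proof:** Suppose $E_T<1=b/2$, and let $N$ be the dimension.

*Step 1: the first flow.* Write $s_0=\xi-z$, so that $x_0=z$, and let $\vartheta(z):=\Phi_{\xi-z}(\eta_\circ)$. This is defined on $[0,\xi]$ because $E_T$ is finite. By Lemma 3.4 applied to $-F$, it agrees for small $z\ge0$ with an analytic germ, also denoted $\vartheta$. This germ satisfies $\vartheta'=-F_0(\vartheta)$ for a branch $F_0$ of $F$ at $\vartheta(0)$.

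Let $K_0$ be the field generated over $\mathbb C$ by $z$, the components of $\vartheta$, and the finitely many substituted elements $u_i\circ(w-c)$ that arise in evaluating $F_0(\vartheta)$. It contains the components of $\vartheta'$. Applying the chain rule along the formula for $F_0$, we see that it contains the derivatives of the other generators too. Thus $K_0$ is a finitely generated differential field. Take $l_0$ from Lemma 3.5 and fix

$$m:=l_0+N+1.$$

*Step 2: an analytic formula on an open set.* Let $p_0=\vartheta(0)$ and $p_j=G(p_{j-1})$. Choose branches $G_j$ of $G$ at $p_{j-1}$ and $F_j$ of $F$ at $p_j$, and denote the flow of $F_j$ by $\Phi^j$. Each of the finitely many choices gives an analytic germ

$$A(z,s_1,\dots,s_m):=\Phi^m_{s_m}\circ G_m\circ\dots\circ\Phi^1_{s_1}\circ G_1(\vartheta(z)).$$

Take $\delta>0$ small enough that the following hold:

- all these germs are analytic on $\Omega:=(-\delta,\delta)^{m+1}$;
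- on $(0,\delta)^{m+1}$, the state of $\mathcal H_a$ stays, at each stage, in the neighborhood of $p_j$ where its maps take the values of their branches;
- every point of $(0,\delta)^{m+1}$ with $x_0,\dots,x_m>0$ gives an admissible schedule.

The last requirement can be met by (6), since $T>\xi$ and $x_j\le g^j(\delta)$.

We claim that, for some choice of branches, $\eta_m=A$ on a nonempty open set $U_m\subset\Omega$ of admissible schedules. Start with $U_0=(0,\delta)$. Suppose $\eta_{j-1}$ is given by a fixed choice of branches on a nonempty open set $U_{j-1}$, on which $x_0,\dots,x_{j-1}>0$.

For each pair of branches $(G_j,F_j)$ and each integer $n>1/\delta$, consider the points of $U_{j-1}$ at which

$$\Phi_t(G(\eta_{j-1}))=\Phi^j_t(G_j(\eta_{j-1}))\qquad\forall t\in[0,1/n].$$

These countably many sets are relatively closed, and they cover $U_{j-1}$ by Lemma 3.4. By Baire's theorem, one has nonempty interior. Define $U_j$ by appending to the points of that interior any $s_j$ with $0<s_j<\min\{1/n,g(x_{j-1})\}$. This proves the claim by induction.

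*Step 3: a linear relation.* Consider the $N+1$ columns $\partial_jA$ with $m-N\le j\le m$. Let $r\le N$ be their maximal rank on $\Omega$. Let $\Delta$ be an $r\times r$ minor that is not identically zero, with $\Delta=1$ if $r=0$. Cramer's rule gives a nonzero analytic vector $X$, whose entries are zero or signed $r\times r$ minors, such that $\sum_jX_j\partial_jA=0$.

On the nonempty open set $U_m\cap\{\Delta\ne0\}$, the map $\eta_m=A$ has constant rank in $s_{m-N},\dots,s_m$. Proposition 3.2 yields

$$\sum_{j=m-N}^mX_j\,\partial_jx_m=0\tag{9}$$

on that set. Since $g$ is analytic on $\mathbb R$, identity (9) holds throughout $\Omega$.

*Step 4: the coefficients.* Expand $X=\sum_\alpha X^\alpha(z)s^\alpha$ in powers of $(s_1,\dots,s_m)$. Let $\vartheta_0=\vartheta$ and $\vartheta_j=G_j(\vartheta_{j-1})$. Each entry of $X^\alpha$ is a polynomial in the values and partial derivatives of the maps $G_j$ at $\vartheta_{j-1}$ and $F_j$ at $\vartheta_j$. By the substitution property, all these lie in one quadrature extension $K$ of $K_0$.

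Choose $\alpha$ of least total degree with $X^\alpha\ne0$. The coefficient of $s^\alpha$ in (9) is

$$\sum_{j=m-N}^mX_j^\alpha(z)\,\partial_jx_m(z,0)=0.$$

By (7), $\partial_jx_m(z,0)=-\prod_{l=j+1}^m1/P'(z_l)$. Clearing denominators gives

$$\sum_{j=m-N}^mX_j^\alpha\prod_{l=m-N+1}^{j}P'(z_l)=0.\tag{10}$$

*Step 5: comparing degrees.* Since $z_l=P^{m-l}(z_m)$, the $j$-th product in (10) is a polynomial in $z_m$ with constant coefficients. Its degree is

$$\sum_{l=m-N+1}^j4\cdot5^{m-l}=5^N-5^{m-j}.$$

These degrees are distinct, and $X^\alpha\neq0$. Hence $z_m$ is a root of a nonzero polynomial over $K$ of degree less than $5^N$. Lemma 3.5 gives $[K(z_m):K]\ge5^{N+1}$, a contradiction. ■

### Optimal Errors for the Two Examples

We return to the systems of Section 2. Given the activation functions, let $E_T^*$ be the infimum of $E_T$ over HyRNNs of all sizes, weights, initial states, and output maps.

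**Corollary 3.7** *(exact optimal errors) Let $\xi\in(0,1]$ and $T>\xi$. Let $\sigma_f,\sigma_g$ be locally Lipschitz, nonpolynomial, and nonzero at $1$.*

1. *For the kinked system with $e<1$, $E_T^*=0$.*
2. *For the kinked system with $e>1$ and $\sigma_f,\sigma_g\in C^1$, $E_T^*=e/2$.*
3. *For the kinked system with any $e>0$, four units achieve $E_\infty=0$ if $\sigma_g$ is a ReLU or leaky ReLU.*
4. *For the kinked system with $e=1$, there is a positive $C^\infty$ choice of $\sigma_g$ for which $E_T^*=0$.*
5. *For the quintic system with $\sigma_f,\sigma_g$ of closed form, $E_T^*=1$.*

**Proof:** Item 1 and the upper bounds in items 2 and 5 follow from Proposition 3.1. The lower bounds are Theorem 3.3, with $k=1$ and $x^*=0$, and Theorem 3.6.

For item 3, let $\sigma_g(y)=\max\{y,\lambda y\}$ with $0\le\lambda<1$. Then $|y|=(\sigma_g(y)+\sigma_g(-y))/(1-\lambda)$, so Proposition 3.1 applies with $\hat g=g$ and $M=2$.

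For item 4, let $\kappa$ be an even $C^\infty$ probability density supported in $[-1,1]$, and put $\sigma_g(y)=\int|y-u|\kappa(u)\,du$. Take $\hat g(y)=\varepsilon\sigma_g(y/\varepsilon)$. If $|x-\zeta|\le\varepsilon$, then

$$\big|\,|x|-\hat g(\zeta)\big|\le\int|x-\zeta+\varepsilon u|\,\kappa(u)\,du\le\varepsilon,$$

because the integral is convex in $x-\zeta$ and equals $\varepsilon$ at $x-\zeta=\pm\varepsilon$. So the error never exceeds $\varepsilon$. ■

Item 4 shows that the hypothesis $e>1$ in item 2 cannot be weakened to $e\ge1$. In items 2 and 5, the optimal error is zero for every fixed bound on the number of jumps, by Proposition 3.1. Once that bound is removed, no network improves on the timer.

## 4 Conclusion

When a HyRNN is initialized without knowledge of future jump times, the bound on the number of jumps cannot in general be removed from its approximation guarantee, even for scalar systems over bounded ordinary time. The kinked system with $e>1$ rules out all $C^1$ networks, and the quintic system rules out all closed-form networks. In both cases a two-unit timer is optimal.

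The proofs rely on the freedom in the jump times and do not cover systems with unique solutions. They also leave open how fast the size or weights must grow with $J$, and whether a polynomial jump map can defeat every tanh HyRNN.
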